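\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}
\allowdisplaybreaks

\begin{document}
\title{Order-Optimal Distributed Coverage Control with Connected Equal-Workload Subregions in John Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sliding partition bars let a ring of agents equalize their workloads in a planar annulus, but they produce thin subregions, and the coverage cost stays above a positive constant however many agents are deployed. This note keeps the neighbor-to-neighbor partition law and replaces the bars by cut points on a space-filling loop. Such a loop is constructed for every John domain in $\mathbb{R}^d$, which includes all Lipschitz regions with any number of obstacles. The workloads equalize exponentially and the subregions are connected at all times. Each agent stays inside its own subregion with an explicit clearance and converges to a global minimizer of its local cost, with no Hessian condition. For power-type costs, the total cost is within a factor independent of the team size of the optimum over all partitions. The John condition is shown to be necessary for the diameter and clearance guarantees. A case study shows that, for $N$ agents in an annulus, the quadratic cost improves on that of sliding bars by a factor of order $N$.
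\end{abstract}

\section{Introduction}\label{sec:introduction}
A team of mobile agents that monitors a region usually divides it into subregions and places one agent in each~\cite{cor04}. A useful division has to meet several demands at once. The workloads should be equal, an agent should be able to reach all of its subregion without leaving it, and no point should be far from the agent in charge of it. Obstacles make these demands hard to reconcile, especially when the agents communicate only with their neighbors.

Weighted Voronoi diagrams can equalize the workloads~\cite{cor10,pav11}, but Euclidean cells may be disconnected in a non-convex region. A constant-factor guarantee for distributed coverage of non-convex regions is given in~\cite{sad20} without a workload constraint, and~\cite{guo26} balances the load by assigning whole numbers of robots to fixed cells. Another line of work arranges the agents in a ring and moves a bar between each pair of neighbors. Zhai, Fan and Zhang~\cite{zhai23} rotate the bars about a common point, prove exponential balancing, and approximate the best sectorial partition by a search. Feng and Zhai carry this scheme by conformal mapping to general annuli~\cite{feng25} and to surfaces with several holes~\cite{feng26}. In the latter work the workloads agree up to an error caused by detours around the holes, and the separation of the agents is assumed in the analysis. Our starting point is the result of Zhai~\cite[Theorem~1]{zhai26}, where the bars slide along the convex inner boundary of an annulus with a star-shaped outer boundary. It asserts that each agent avoids the region boundary and tends to the best critical point of its local cost, which is taken to be interior and to have a nonsingular Hessian.

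Besides the restrictions on the region, these bar schemes share a limitation that no tuning can remove. Every subregion stretches across the region, so its diameter does not shrink as the team grows. The aim of this note is to remove this limitation together with the geometric and nondegeneracy assumptions of~\cite{zhai26}, while keeping its agent model and partition law. The contributions are the following.
\begin{enumerate}
\item For every John domain in $\mathbb{R}^d$, $d\ge2$, we construct a space-filling loop each of whose arcs fills a John domain with one and the same constant. The loop does not depend on the team size $N$, the density or the cost.
\item We design a bounded control input under which each agent remains in its own moving subregion and converges to a global minimizer of its local cost. The minimizer may be degenerate, non-unique or on the boundary. If it is interior and nondegenerate, an exponential rate is available.
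\item For costs that grow as the $\alpha$-th power of distance, the team attains the order $N^{-\alpha/d}$, which is the best possible among all partitions. The cost of sliding bars does not tend to zero.
\item We prove that the diameter and clearance guarantees can hold only in John domains.
\end{enumerate}

Several ingredients have precedents. Cutting a space-filling curve into pieces is a standard method of load balancing~\cite{bad13}. Hamiltonian tours of grid cells, and their division among robots, are used in spanning-tree coverage~\cite{gab01,haz05}. Lind and Rohde~\cite{lind12} showed that the initial pieces of the planar Hilbert curve fill John domains. Static partitions into pieces of equal or prescribed measure and optimal diameter are constructed in~\cite{gig17,voi26}. Coverage control needs a single family of subregions that keep their shape bounds for all positions of the cuts, so that the agents can follow them safely. We are not aware of an earlier construction of such a family in general John domains.

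Section~\ref{sec:prob} states the problem. Section~\ref{sec:tech} contains the construction, the controller and the two theorems. Section~\ref{sec:case} makes the comparison with sliding bars, and Section~\ref{sec:con} concludes.

{\sl Notation:} $\|\cdot\|$ is the Euclidean norm, $\omega$ is the volume of the unit ball of $\mathbb{R}^d$, and $|I|$ is the length of an interval. The clearance of $x$ in an open set $U$ is $h_U(x)=\dist(x,\mathbb{R}^d\setminus U)$. We write $\mathbb{T}=\mathbb{R}/\mathbb{Z}$ and $\mathbb{I}_N=\{1,\dots,N\}$.

\section{Problem Formulation}\label{sec:prob}
Let $\Omega\subset\mathbb{R}^d$, $d\ge2$, be bounded, open and connected, with the unit of length chosen so that $\vol\Omega=\omega$. There are $N\ge2$ agents with dynamics
\begin{equation}\label{model}
\dot p_i=u_i,\quad i\in\mathbb{I}_N .
\end{equation}
For $0<a\le1$, a bounded open set $U$ is called \emph{$a$-John} with center $z$ if each $x\in U$ is joined to $z$ by a unit-speed curve $\zeta:[0,L]\to U$, $\zeta(0)=x$, such that
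\begin{equation}\label{john}
h_U(\zeta(l))\ge a\,l,\quad 0\le l\le L .
\end{equation}
Such sets are called John domains~\cite{mar79}. They include all bounded connected open sets with Lipschitz boundary, and they may also have slits, inward cusps or snowflake boundaries. Let $d_\Omega(x,y)$ be the infimum of the lengths of the curves joining $x$ and $y$ in $\Omega$, and let $\hat\Omega$ be the completion of $(\Omega,d_\Omega)$. For a Lipschitz region, $\hat\Omega$ is the usual closure.

An \emph{arc} is an open interval $I$ with $0<|I|\le1$, regarded as a subset of $\mathbb{T}$. A \emph{sweep} assigns to each arc an open set $\Omega(I)\subset\Omega$, called its \emph{cell}, so that
\begin{itemize}
\item[(S1)] $\Omega(I)$ is the union of the cells $\Omega(I')$ with $\overline{I'}\subset I$;
\item[(S2)] disjoint arcs have disjoint cells;
\item[(S3)] $\vol\Omega(I)=\omega|I|$.
\end{itemize}
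Thus cells grow with their arcs, and splitting an arc into finitely many arcs splits its cell up to a null set. The regions between two sliding bars, parametrized by the swept area, are an example. A sweep is \emph{$a$-regular} if every cell is $a$-John. In that case we fix a center $z(I)$ of each cell.

The agents hold cut points $s_1<\dots<s_N<s_{N+1}=s_1+1$. Agent $i$ has the arc $I_i=(s_i,s_{i+1})$ of length $\ell_i$, the subregion $\Omega_i=\Omega(I_i)$ and the workload
\begin{equation*}
m_i=\int_{\Omega_i}\rho(q)\,dq .
\end{equation*}
The density $\rho$ is measurable with $0<\underline\rho\le\rho\le\bar\rho$. Put $R=\bar\rho/\underline\rho$ and $\bar m=N^{-1}\int_\Omega\rho$. The cuts obey the law of~\cite{zhai23,zhai26},
\begin{equation}\label{part}
\dot s_i=\kappa_s(m_i-m_{i-1}),\quad i\in\mathbb{I}_N,
\end{equation}
where $m_0=m_N$ and $\kappa_s>0$. The local and total costs are
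\begin{equation*}
J_I(x)=\int_{\Omega(I)}f(x,q)\rho(q)\,dq,\quad
J(\mathbf p,\mathbf s)=\sum_{i=1}^NJ_{I_i}(p_i).
\end{equation*}
Here $f:\hat\Omega\times\Omega\to\mathbb{R}$ is bounded, measurable in $q$, and $d_\Omega$-Lipschitz in $x$ uniformly in $q$. Every smooth function on $\mathbb{R}^d\times\mathbb{R}^d$ qualifies. We say that $f$ is of \emph{power type} if there are $\alpha,f_1,f_2>0$ with
\begin{equation}\label{power}
f_1\|x-q\|^\alpha\le f(x,q)\le f_2\,d_\Omega(x,q)^\alpha,\quad x,q\in\Omega .
\end{equation}
The squared Euclidean and geodesic distances are examples. Our benchmark is
\begin{equation}\label{opt}
\begin{aligned}
J_N^*=\ &\inf\ \sum_{i=1}^N\int_{E_i}f(p_i,q)\rho(q)\,dq\\
&\text{s.t.}\ \int_{E_i}\rho(q)\,dq=\bar m,\quad i\in\mathbb{I}_N,
\end{aligned}
\end{equation}
where the infimum runs over all $\mathbf p\in\Omega^N$ and \emph{all} measurable partitions $E_1,\dots,E_N$ of $\Omega$.

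\section{Technical Analysis}\label{sec:tech}
We first construct a regular sweep and analyze the partition law. The controller and the theorems follow.

\subsection{Key lemmas}

\begin{lemma}\label{lem:john}
Let $U$ be $a$-John with center $z$ and $\vol U=\omega v$. Then $h_U(z)\ge av^{1/d}$. Every curve as in \eqref{john} has length $L\le v^{1/d}/a$ and satisfies
$$
h_U(\zeta(l))\ge\frac a3\big(l+h_U(x)\big).
$$
\end{lemma}
\begin{proof}
The ball of radius $h_U(z)$ about $z$ lies in $U$, so $aL\le h_U(z)\le v^{1/d}$. Hence $U$ lies in the closed ball of radius $h_U(z)/a$ about $z$, which gives $h_U(z)\ge av^{1/d}$. For the last claim, add the inequalities $h_U(\zeta(l))\ge al$ and $h_U(\zeta(l))\ge h_U(x)-l$ with weights $1-a/3$ and $a/3$.
\end{proof}

Given $\delta_0>0$, let $\delta_k=2^{-k}\delta_0$. A \emph{$k$-cube} is a set $\delta_k(\mathbf n+[0,1]^d)$ and a \emph{$k$-block} is a set $4\delta_k(\mathbf n+[0,1]^d)$, with $\mathbf n\in\mathbb{Z}^d$. The \emph{subcubes} of a $k$-cube are the $2^d$ cubes of level $k+1$ in it. Two cubes, or two blocks, of the same level are \emph{adjacent} if they share a facet. A \emph{tour} of a finite family of $k$-cubes is an oriented Hamiltonian cycle in its adjacency graph.

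\begin{lemma}\label{lem:tour}
The following statements hold.
\begin{itemize}
\item[1)] The cubes of a block have a tour.
\item[2)] Suppose that the cubes of a family of $k$-blocks have a tour, and that a further $k$-block $B$ is adjacent to a member $B'$. Then the tour can be extended by inserting all cubes of $B$ between two cubes of $B'$ that are consecutive on it.
\item[3)] In a tour of $k$-cubes, each cube can be replaced by a path through its subcubes so that the result is a tour.
\end{itemize}
\end{lemma}
\begin{proof}
For Claim 1), identify the cubes of a block with $\{1,\dots,4\}^d$. We show that the tour can be made to contain any given edge $yy'$ whose two cubes lie along one facet of the block. By symmetry, assume that $y$ and $y'$ differ in the first coordinate and have second coordinate $1$. Take a Hamiltonian path $v_1,\dots,v_n$ of $\{1,\dots,4\}^{d-1}$ that starts at the vector of their last $d-1$ coordinates. For $d=2$ this is $1,2,3,4$. For $d>2$ it is obtained by opening a tour, which exists by induction on $d$. The cycle
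\begin{gather*}
(1,v_1),\dots,(4,v_1),\ (4,v_2),\dots,(4,v_n),\\
(3,v_n),\dots,(3,v_2),\ (2,v_2),\dots,(2,v_n),\\
(1,v_n),\dots,(1,v_2)
\end{gather*}
is a tour that contains $yy'$.

For Claim 2), choose a cube $x$ of $B'$ that touches the common facet and whose $d-1$ coordinates parallel to that facet lie in $\{2,3\}$. Neither of its two neighbors on the tour lies in $B$, and at most one lies in the direction opposite to $B$. So one of them, $x'$, is a translate of $x$ parallel to the facet, and it lies in $B'$. Let $y,y'$ be the cubes of $B$ adjacent to $x,x'$. By the first part, $B$ has a Hamiltonian path from $y$ to $y'$. Insert it between $x$ and $x'$.

For Claim 3), color the $(k+1)$-cubes as a checkerboard. For each step $Q\to Q'$ of the tour, choose a white subcube of $Q$ on the common facet as the exit of $Q$. This is possible since $d\ge2$. Its black neighbor across the facet is the entrance of $Q'$. It remains to use the well-known fact that two vertices $v,w$ of opposite colors in $\{0,1\}^d$ are the ends of a Hamiltonian path. This is trivial for $d=1$. For $d>1$, split the hypercube along a coordinate in which $v$ and $w$ differ. By induction, traverse the half of $v$ from $v$ to one of its neighbors, cross over to a vertex with the color of $v$, and traverse the other half, ending at $w$.
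\end{proof}

The next lemma exhausts $\Omega$ by tours. The John condition ensures that each refinement adds only detours with a bounded number of steps.

\begin{lemma}\label{lem:nest}
Let $\Omega$ be $a_0$-John. There are $\delta_0>0$, a number $\Lambda=\Lambda(a_0,d)$, finite families $\mathcal Q_k$ of $k$-cubes with tours, and maps $P:\mathcal Q_{k+1}\to\mathcal Q_k$, $k\ge0$, with the following properties.
\begin{itemize}
\item[1)] $\#\mathcal Q_0\le\Lambda$, and the sets $U_k=\bigcup\mathcal Q_k$ increase to $\Omega$.
\item[2)] Each fiber $P^{-1}(Q)$ contains the subcubes of $Q$ and has at most $\Lambda$ members.
\item[3)] The fibers are paths of the tour of $\mathcal Q_{k+1}$, and they follow one another in the order of the tour of $\mathcal Q_k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $x_0$ be the center of $\Omega$ and $b=a_0/3$. For $r>0$, let $G_r$ be the set of points that are joined to $x_0$ by a unit-speed curve $\zeta$ with $h_\Omega(\zeta(l))\ge b(l+r)$ for all $l$. These sets grow as $r$ decreases, and $x\in G_{h_\Omega(x)}$ by Lemma~\ref{lem:john}. Along such a curve,
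\begin{equation}\label{tail}
\zeta(l)\in G_{r+l}\subset G_r .
\end{equation}
In particular, $G_r$ is path connected. Set
$$
r_k=2^{-k}h_\Omega(x_0),\qquad \delta_k=\frac{br_k}{8\sqrt d}.
$$
A $k$-block has diameter $br_k/2$, so it lies in $\Omega$ if it meets $G_{r_k}$.

Let $\mathcal B_0$ consist of the $0$-blocks that meet $G_{r_0}$. Let $\mathcal B_{k+1}$ consist of the $(k+1)$-blocks contained in members of $\mathcal B_k$, called \emph{old}, and the other $(k+1)$-blocks that meet $G_{r_{k+1}}$, called \emph{new}. Let $\mathcal Q_k$ be the family of $k$-cubes in the blocks of $\mathcal B_k$. Since $G_{r_k}\subset U_k\subset\Omega$, the sets $U_k$ increase to $\Omega$. Lemma~\ref{lem:john} gives $r_0\ge a_0$, so $\#\mathcal Q_0\le\omega/\delta_0^d$ is bounded in terms of $a_0$ and $d$.

The blocks of one level that contain a given point form a connected family under adjacency. Hence so do the blocks that meet a given curve. Thus $\mathcal B_0$ is connected, and Claims 1) and 2) of Lemma~\ref{lem:tour} give a tour of $\mathcal Q_0$.

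Consider a new block of $\mathcal B_{k+1}$ and a point of $G_{r_{k+1}}$ in it. Follow the curve of this point for a length $r_{k+1}$, or to $x_0$ if that comes first. By \eqref{tail}, this piece stays in $G_{r_{k+1}}$ and ends in $G_{r_k}\subset U_k$. All $(k+1)$-blocks that meet it belong to $\mathcal B_{k+1}$, one of them is old, and their number is at most
$$
D=\big\lceil(2\sqrt d/b+2)^d\big\rceil .
$$
So every new block is within $D$ steps of an old block in the adjacency graph of $\mathcal B_{k+1}$.

Given the tour of $\mathcal Q_k$, refine it by Claim 3) of Lemma~\ref{lem:tour} to a tour of the old cubes. Then insert the new blocks by Claim 2), in order of increasing graph distance from the old blocks, attaching each to a neighbor that is one step closer. Call a maximal string of consecutive new cubes a \emph{detour}. A block attached to an old block starts a detour. A block attached to a new block $B'$ joins the detour that contains $B'$. Detours never split or merge. Hence all blocks of a detour are within $D$ steps of the block that started it, and a detour has at most $4^d(2D+1)^d$ cubes.

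Let $P$ send an old cube to the $k$-cube containing it, and a new cube to the image of the last old cube before it on the tour. Then Claim 3) holds. Each fiber consists of $2^d$ subcubes and at most $2^d$ detours, which proves Claim 2).
\end{proof}

\begin{lemma}\label{lem:sweep}
If $\Omega$ is $a_0$-John, then it has an $a$-regular sweep, where $a>0$ depends only on $a_0$ and $d$.
\end{lemma}
\begin{proof}
For $Q\in\mathcal Q_k$, the union of the cubes in $P^{-j}(Q)$ increases with $j$. Let $T(Q)\supset Q$ be its limit. For fixed $k$, the sets $T(Q)$ cover $\Omega$ and overlap only in null sets. Also, $T(Q)$ is the union of the sets $T(Q')$ with $P(Q')=Q$. By Claim 3) of Lemma~\ref{lem:nest}, we can therefore choose closed intervals $I(Q)\subset\mathbb{T}$ of length $\vol T(Q)/\omega$ that tile $\mathbb{T}$ in tour order at each level, so that $I(Q)$ is tiled by the intervals of the fiber of $Q$. Note that
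\begin{equation}\label{defect}
\sum_{Q\in\mathcal Q_k}\big(\vol T(Q)-\vol Q\big)=\vol(\Omega\setminus U_k)\to0 .
\end{equation}
In particular, the largest length $|I(Q)|$ at level $k$ tends to zero.

Fix an arc $I$, and call $Q$ \emph{admissible} if $I(Q)\subset I$. Let $W_k$ be the union of the admissible $k$-cubes. The fiber of an admissible cube consists of admissible cubes, so $W_k\subset W_{k+1}$. Define
$$
\Omega(I)=\bigcup_{k\ge0}\inte W_k .
$$
Each $W_k$ grows with $I$ and is unchanged when $I$ is shortened slightly at both ends, which gives (S1). Disjoint arcs have no admissible cube in common, which gives (S2). The total length of the admissible intervals of level $k$ tends to $|I|$, so \eqref{defect} gives (S3).

It remains to verify \eqref{john}. The admissible $k$-cubes form a path of the tour. For $k\ge1$, call an admissible $k$-cube $Q$ \emph{exceptional} if $P(Q)$ is not admissible. In that case $I(P(Q))$ contains an endpoint of $I$. Each endpoint lies in at most two intervals of level $k-1$, so there are at most $4\Lambda$ exceptional $k$-cubes.

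Let $k_0$ be the first level that has an admissible cube, and let $z(I)$ be the center of one such cube. At level $k_0$ there are at most $4\Lambda$ admissible cubes, because either $k_0=0$ or all of them are exceptional. At a level $k>k_0$, some admissible cube is not exceptional. From any admissible $k$-cube, at most $4\Lambda$ steps along the path thus lead to a non-exceptional cube $Q$. At most $\Lambda$ further steps inside the fiber of $P(Q)$ lead to a subcube of the admissible cube $P(Q)$.

Now let $x\in\Omega(I)$. Choose $j>k_0$ so large that $W_j$ contains the ball of radius $\sqrt d\,\delta_j$ about $x$. Go straight from $x$ to the center of an admissible $j$-cube containing it, and count this segment as part of stage $j$. In stage $k=j,j-1,\dots,k_0+1$, join the centers of the cubes in the walk just described, and then go to the center of $P(Q)$. In stage $k_0$, join the centers of admissible cubes until $z(I)$ is reached.

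Stage $k$ has length at most $(5\Lambda+\sqrt d)\delta_k$, and the open ball of radius $\delta_k/2$ about each of its points lies in $W_k$. The length traveled up to the end of stage $k$ is at most $2(5\Lambda+\sqrt d)\delta_k$. Hence \eqref{john} holds in $\Omega(I)$ with $a=1/(20\Lambda+4\sqrt d)$.
\end{proof}

\begin{lemma}\label{lem:loop}
For an $a$-regular sweep there is a $1$-periodic map $\gamma:\mathbb{R}\to\hat\Omega$ such that, for every arc $I$, the closure of $\Omega(I)$ in $\hat\Omega$ equals $\gamma(\bar I)$ and has $d_\Omega$-diameter at most $2|I|^{1/d}/a$. In particular, $\gamma$ is H\"older continuous with exponent $1/d$.
\end{lemma}
\begin{proof}
The diameter bound follows from Lemma~\ref{lem:john}. As $\delta\to0$, the closures of the nested cells $\Omega((s-\delta,s+\delta))$ therefore shrink to a point $\gamma(s)\in\hat\Omega$. If $s\in\bar I$, each of these cells meets $\Omega(I)$, so $\gamma(s)$ lies in the closure of $\Omega(I)$. This gives the H\"older bound. Conversely, split $I$ into $n$ equal arcs. Their cells fill the open set $\Omega(I)$ up to a null set, so their union is dense in it. Each of them lies within $2(|I|/n)^{1/d}/a$ of the compact set $\gamma(\bar I)$. Letting $n\to\infty$ gives $\Omega(I)\subset\gamma(\bar I)$.
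\end{proof}

The next lemma adapts the Lyapunov argument of~\cite{zhai23,zhai26} to subregions without smooth boundaries.

\begin{lemma}\label{lem:part}
For any sweep, \eqref{part} has a unique global solution, and $m_i(t)\ge\min_jm_j(0)>0$. With $\lambda=4\kappa_s\omega\underline\rho\sin^2(\pi/N)$,
\begin{equation}\label{bal}
|m_i(t)-\bar m|\le N\bar m\,e^{-\lambda t}.
\end{equation}
Each $s_i$ has a limit $s_i^*$, and $|\dot s_i|+|s_i-s_i^*|=O(e^{-\lambda t})$.
\end{lemma}
\begin{proof}
The workload is additive in the arc. Hence $m_i=M(s_{i+1})-M(s_i)$ for a function $M:\mathbb{R}\to\mathbb{R}$ with $M(s+1)=M(s)+N\bar m$ and difference quotients in $[\omega\underline\rho,\omega\bar\rho]$. This formula makes \eqref{part} a globally Lipschitz system on $\mathbb{R}^N$. For almost every $t$ we have $\frac{d}{dt}M(s_i)=w_i(t)\dot s_i$ with $w_i(t)\in[\omega\underline\rho,\omega\bar\rho]$. For a convex $C^1$ function $\phi$, summation by parts gives
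\begin{multline*}
\frac d{dt}\sum_i\phi(m_i)\\
=-\kappa_s\sum_iw_i(m_i-m_{i-1})\big(\phi'(m_i)-\phi'(m_{i-1})\big)\le0 .
\end{multline*}
The choice $\phi(m)=(\max\{0,\min_jm_j(0)-m\})^2$ proves the lower bound on $m_i$, so the cuts keep their order. Next take $\phi(m)=(m-\bar m)^2$ and $V=\sum_i\phi(m_i)$. The discrete Wirtinger inequality
$$
\sum_i(m_i-m_{i-1})^2\ge4\sin^2(\pi/N)\,V
$$
yields $\dot V\le-2\lambda V$. Since $V(0)\le(N\bar m)^2$, we obtain \eqref{bal}. The remaining claims follow from \eqref{part} by integration.
\end{proof}

When a local cost has several minimizers, the exact minimizer may jump forever while the cuts settle. A vanishing penalty of Tikhonov type~\cite{att96} prevents this.

\begin{lemma}\label{lem:select}
Let $F_n,F$ be continuous on $[0,1]$, let $0<\eta_n\to0$, and suppose that $e_n=\max|F_n-F|=o(\eta_n)$. Let $\theta_n$ minimize $F_n(\theta)+\eta_n\theta$ up to an error $\eta_n^2$. Then $\theta_n$ converges to the smallest minimizer $\theta^*$ of $F$, and $F(\theta_n)-F(\theta^*)=O(\eta_n)$.
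\end{lemma}
\begin{proof}
Comparison with $\theta^*$ gives
$$
0\le F(\theta_n)-F(\theta^*)\le\eta_n(\theta^*-\theta_n)+2e_n+\eta_n^2 .
$$
This proves the estimate, so every limit point of $(\theta_n)$ minimizes $F$. Division by $\eta_n$ gives $\limsup\theta_n\le\theta^*$. Hence $\theta^*$ is the only limit point.
\end{proof}

\subsection{Design of distributed coverage controller}\label{sec:design}
Fix the sweep of Lemma~\ref{lem:sweep}. The design parameters are a gain $\kappa_p>0$, a safety margin $\varepsilon\in[0,1]$, and a decreasing $C^1$ function $\eta>0$ such that $\eta(0)=1$, $\dot\eta/\eta$ is bounded, and
\begin{equation}\label{eta}
\eta(t)\to0,\qquad e^{-\lambda t/d}/\eta(t)\to0 .
\end{equation}
The choice $\eta=1/(1+t)$ needs no knowledge of $N$ or $\rho$. The choice $\eta=e^{-\beta t}$ is allowed for $0<\beta<\lambda/d$.

Agent $i$ keeps a margin $\mu$ and a clock $\tau$, which runs faster when its cuts move faster. We omit the index $i$ from these private variables and set $\tau(0)=0$ and
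\begin{equation}\label{clock}
\begin{aligned}
\mu(t)&=\tfrac13\,\ell_i(t)\max\{\varepsilon,\eta(t)\}^d,\\
\dot\tau&=\kappa_p+16\,\frac{|\dot s_i|+|\dot s_{i+1}|+|\dot\mu|}{\mu}.
\end{aligned}
\end{equation}
Define $t_n$ by $\tau(t_n)=n$, and put $\mu_n=\mu(t_n)$ and $\eta_n=\eta(t_n)$.

Let $A_{-1}$ be the middle third of $I_i(0)$. Before the cuts are released at $t=0$, the agent drives to $z(A_{-1})$. It does so inside the connected set $\Omega_i(0)$ if it starts there, and inside $\Omega$ otherwise. In the latter case, separation from the other agents is claimed only from $t=0$ on. At each time $t_n$, $n\ge0$, it performs three steps with the current values of $s_i$, $s_{i+1}$ and $\ell_i$.

\emph{Step 1 (target).} Choose $\theta_n\in[0,1]$ that minimizes $F_n(\theta)+\eta_n\theta$ up to an error $\eta_n^2$, where
$$
F_n(\theta)=J_{I_i}\big(\gamma(s_i+\theta\ell_i)\big).
$$

\emph{Step 2 (waypoint).} Form the candidate arc
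$$
\tilde A_n=s_i+\theta_n(\ell_i-3\mu_n)+(\mu_n,2\mu_n).
$$
If each endpoint of $A_{n-1}$ is within $\mu_n/4$ of the corresponding endpoint of $\tilde A_n$, set $A_n=A_{n-1}$. Otherwise set $A_n=\tilde A_n$.

\emph{Step 3 (motion).} Let $K_n=(s_i+\mu_n/4,\,s_{i+1}-\mu_n/4)$. Let $\zeta_n:[0,1]\to S_n$ be a constant-speed shortest path from $z(A_{n-1})$ to $z(A_n)$ in the compact set
$$
S_n=\big\{x:\ h_{\Omega(K_n)}(x)\ge a^2\mu_n^{1/d}/6\big\},
$$
and apply the input
\begin{equation}\label{input}
u_i(t)=\dot\tau(t)\,\zeta_n'(\tau(t)-n),\quad t_n\le t<t_{n+1}.
\end{equation}

Apart from the fixed sweep, agent $i$ uses only the density on its own subregion and the numbers $s_{i+1}$, $m_{i-1}$ and $m_{i+1}$ of its two neighbors. Below, $I_i^*=(s_i^*,s_{i+1}^*)$, $\ell_i^*=|I_i^*|$ and $\Omega_i^*=\Omega(I_i^*)$.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\mathbb{R}^d$ be $a_0$-John, and let $a=a(a_0,d)$ be as in Lemma~\ref{lem:sweep}. For every $N\ge2$ and all initial cuts, system \eqref{model} with the partition law \eqref{part} and the input \eqref{input} is well defined for all $t\ge0$, and the following hold.
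\begin{itemize}
\item[1)] At all times the subregions are disjoint and fill $\Omega$ up to a null set. Each $\Omega_i$ is $a$-John, hence connected, and has $d_\Omega$-diameter at most $2\ell_i^{1/d}/a$. The workloads equalize at the rate \eqref{bal}.
\item[2)] The inputs are bounded, and for all $t\ge0$
\begin{equation}\label{clear}
h_{\Omega_i(t)}(p_i(t))\ge\frac{a^2}{12}\max\{\varepsilon,\eta(t)\}\,\ell_i(t)^{1/d}.
\end{equation}
So no agent meets $\partial\Omega$ or another agent.
\item[3)] There is a global minimizer $q_i^*$ of $J_{I_i^*}$ over the closure of $\Omega_i^*$ in $\hat\Omega$ with the following property. If $\varepsilon=0$, then $p_i(t)\to q_i^*$. If $\varepsilon>0$, then the agent comes to rest in finite time within distance $2\varepsilon(\ell_i^*)^{1/d}/a$ of $q_i^*$.
\item[4)] Suppose that $\varepsilon=0$, that $q_i^*\in\Omega_i^*$, and that $J_{I_i^*}$ is $C^2$ near $q_i^*$ with a nonsingular Hessian there. Then $\|p_i(t)-q_i^*\|=O(\eta(t)^{1/2})$. This rate is exponential for $\eta=e^{-\beta t}$.
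\item[5)] If $f$ is of power type, then for all $t\ge\lambda^{-1}\ln(2N)$
\begin{equation*}
J(\mathbf p(t),\mathbf s(t))\le\frac{2Rf_2}{f_1}\Big(\frac2a\Big)^\alpha(3R)^{\alpha/d}\,J_N^* ,
\end{equation*}
and both sides are of order $N^{-\alpha/d}$.
\end{itemize}
\end{theorem}

\begin{proof}
The cuts evolve independently of the positions, so Claim 1) follows from Lemmas~\ref{lem:sweep}--\ref{lem:part}.

For Claim 2), Lemma~\ref{lem:part} bounds $\ell_i$ from below. Together with \eqref{eta}, it shows that $(|\dot s_i|+|\dot s_{i+1}|)/\mu$ is bounded. So is $|\dot\mu|/\mu\le|\dot\ell_i|/\ell_i+d|\dot\eta|/\eta$. Hence $\dot\tau$ is bounded, $t_n\to\infty$, and $t_{n+1}-t_n\le1/\kappa_p$.

Suppose that $|\tau(t)-n|\le1$. Integrating \eqref{clock} between $t$ and $t_n$ gives $|\ln(\mu(t)/\mu_n)|\le1/16$, and then
\begin{equation}\label{slow}
\begin{gathered}
0.9\mu_n\le\mu(t)\le1.1\mu_n,\\
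|s_j(t)-s_j(t_n)|\le0.1\mu_n,\quad j\in\{i,i+1\}.
\end{gathered}
\end{equation}
By Step 2, $A_n$ has length between $\mu_n/2$ and $3\mu_n/2$, and it lies in $I_i(t_n)$ at distance at least $3\mu_n/4$ from both cuts. Apply this at step $n-1$ and use \eqref{slow}. It follows that $A_{n-1}$ has length at least $0.45\mu_n$ and lies in $I_i(t_n)$ at distance at least $0.575\mu_n$ from both cuts. This is also true for $n=0$, where $A_{-1}=\tilde A_0$. If $H_n$ is the smallest interval containing $A_{n-1}$ and $A_n$, we conclude that
\begin{equation}\label{incl}
H_n\subset K_n\subset I_i(t),\quad t_n\le t\le t_{n+1}.
\end{equation}

By Lemma~\ref{lem:john} and $d\ge2$, the points $z(A_{n-1})$ and $z(A_n)$ have clearance at least $a\mu_n^{1/d}/2$ in their own cells, and hence in $\Omega(H_n)$. Join both to $z(H_n)$ by John curves of $\Omega(H_n)$. By Lemma~\ref{lem:john} again, these curves have clearance at least $a^2\mu_n^{1/d}/6$, so they lie in $S_n$. Since $S_n$ is compact, the shortest path $\zeta_n$ exists, and
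\begin{equation}\label{leg}
\operatorname{length}(\zeta_n)\le2|H_n|^{1/d}/a .
\end{equation}
Thus $u_i$ is well defined almost everywhere and bounded, and $p_i(t)=\zeta_n(\tau(t)-n)\in S_n$ on $[t_n,t_{n+1}]$. By \eqref{slow} and \eqref{incl}, the clearance of $p_i(t)$ in $\Omega_i(t)$ is at least $a^2(\mu(t)/1.1)^{1/d}/6$. This gives \eqref{clear}, because $3.3^{1/d}<2$.

For Claim 3), let $F(\theta)=J_{I_i^*}(\gamma(s_i^*+\theta\ell_i^*))$. By Lemma~\ref{lem:part}, (S1) and (S3), the symmetric difference of $\Omega_i(t)$ and $\Omega_i^*$ has volume $O(e^{-\lambda t})$. The function $f$ is bounded and Lipschitz, and $\gamma$ is H\"older continuous. Therefore
$$
\max|F_n-F|=O(e^{-\lambda t_n/d})=o(\eta_n),
$$
and Lemma~\ref{lem:select} gives $\theta_n\to\theta^*$. Put $\sigma^*=s_i^*+\theta^*\ell_i^*$ and $q_i^*=\gamma(\sigma^*)$. By Lemma~\ref{lem:loop}, $q_i^*$ minimizes $J_{I_i^*}$ over the whole closure of $\Omega_i^*$.

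Let $\sigma_n=s_i(t_n)+\theta_n\ell_i(t_n)$, so that $\sigma_n\to\sigma^*$. The arc $\tilde A_n$ lies within $2\mu_n$ of $\sigma_n$. Hence $A_n\cup\{\sigma_n\}$ lies in a closed interval of length $3\mu_n$, and Lemma~\ref{lem:loop} gives
\begin{equation}\label{near}
d_\Omega\big(z(A_n),\gamma(\sigma_n)\big)\le\frac2a\max\{\varepsilon,\eta_n\}\,\ell_i(t_n)^{1/d}.
\end{equation}
If $\varepsilon=0$, then $z(A_n)\to q_i^*$, and both endpoints of $A_n$ tend to $\sigma^*$. Thus $|H_n|\to0$, and \eqref{leg} shows that $p_i(t)\to q_i^*$. If $\varepsilon>0$, then the endpoints of $\tilde A_n$ converge and $\mu_n$ has a positive limit. From some index on, any two candidates therefore pass the test of Step 2, and $A_n$ changes at most once more. After that the agent is at rest, and the limit of \eqref{near} gives the stated distance.

For Claim 4), Lemma~\ref{lem:select}, the H\"older bound and \eqref{near} give
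$$
J_{I_i^*}(z(A_n))-J_{I_i^*}(q_i^*)=O(\eta_n).
$$
The Hessian at the interior minimizer $q_i^*$ is positive definite, and $z(A_n)\to q_i^*$. Hence $\|z(A_n)-q_i^*\|=O(\eta_n^{1/2})$. By (S1), some ball about $q_i^*$ lies in $\Omega(K_n)$ for all large $n$. Since $\mu_n\to0$, the ball of half its radius lies in $S_n$ for all large $n$, and $\zeta_n$ is eventually a straight segment. For $t\in[t_n,t_{n+1}]$ we have $t-t_{n-1}\le2/\kappa_p$, so $\eta_{n-1}=O(\eta(t))$. The claim follows.

For Claim 5), \eqref{bal} gives $\bar m/2\le m_i\le3\bar m/2$ when $t\ge\lambda^{-1}\ln(2N)$. Hence
\begin{equation}\label{len}
\frac1{2RN}\le\ell_i(t)\le\frac{3R}{2N}.
\end{equation}
Since $p_i\in\Omega_i$, the diameter bound and \eqref{power} yield
$$
J(\mathbf p(t),\mathbf s(t))\le\omega\bar\rho f_2\Big(\frac2a\Big)^\alpha\Big(\frac{3R}{2N}\Big)^{\alpha/d}.
$$
The limit partition shows that $J_N^*$ obeys the same bound. On the other hand, any $N$ balls of radius $(2N)^{-1/d}$ cover at most half of the volume of $\Omega$. So the cost of any positions and any partition, and in particular $J_N^*$, is at least
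$$
\tfrac12\,\omega\underline\rho f_1(2N)^{-\alpha/d}.
$$
Dividing the two bounds completes the proof.
\end{proof}

\begin{remark}
For fixed $\varepsilon>0$, \eqref{clear} and \eqref{len} give a clearance of order $N^{-1/d}$. No larger order is possible, since $N$ disjoint balls must fit in $\Omega$. For $\varepsilon=0$ the bound has to tend to zero, because $q_i^*$ may lie on the boundary. That case is left to a redesigned controller in~\cite[Remark~1]{zhai26}.
\end{remark}

\begin{remark}
A compact smooth surface that is diffeomorphic to a disk with holes, as in~\cite{feng26}, is bi-Lipschitz equivalent to it. One can run the algorithm in the planar region with the pulled-back density and cost. Lengths and areas change by bounded factors, so Theorem~\ref{thm:main} holds on the surface with other constants. In particular, the balance is exact in the limit, and the separation of the agents need not be assumed.
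\end{remark}

The class of regions cannot be enlarged. The diameter bound and the clearance bound with $\varepsilon>0$ force the John condition, even for two agents and any controller.

\begin{theorem}\label{thm:nec}
Let $\Omega$ be bounded, open and connected, and let $c,C>0$. Suppose that $\Omega$ has a sweep with $\diam\Omega(I)\le C|I|^{1/d}$ for all arcs. Suppose also that, for $N=2$ and every solution of \eqref{part}, there is a continuous trajectory $p_1$ with $h_{\Omega_1(t)}(p_1(t))\ge c\,\ell_1(t)^{1/d}$ for all $t\ge0$. Then $\Omega$ is a John domain.
\end{theorem}
\begin{proof}
Let $x\in\Omega$ and $r_*=(4R)^{-1/d}$. Choose an integer $n$ so large that $r=n^{-1/d}$ satisfies $r<r_*$ and $(C+1+c)r\le h_\Omega(x)$. Split $\mathbb{T}$ into $n$ equal arcs. The union of their cells is dense in $\Omega$, so one cell meets the ball of radius $r$ about $x$. Take its arc as $I_1(0)$. The segment from $x$ to $p_1(0)$ has length at most $(C+1)r$ and clearance at least $cr$ in $\Omega$.

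Initially $m_1<m_2$. This persists, because balanced states are equilibria of \eqref{part}. Hence $s_1$ decreases and $s_2$ increases, so the cells $\Omega_1(t)$ are nested. By Lemma~\ref{lem:part}, $\ell_1$ tends to a limit of at least $1/(2R)$. Let $r_j=2^jr$, and let $k$ be the last index with $r_k\le r_*$. For $j\le k$, let $x_j$ be the position of agent 1 at the time when $\ell_1^{1/d}=r_j$.

Between $x_j$ and $x_{j+1}$, the trajectory has diameter at most $2Cr_j$ and clearance at least $cr_j$. Take a grid of closed cubes of diameter $cr_j/2$. The cubes that meet this piece of the trajectory form a connected family, and their number is bounded in terms of $c$, $C$ and $d$. So $x_j$ and $x_{j+1}$ are joined by a polygon with clearance at least $cr_j/2$ and length at most $C'r_j$, where $C'=C'(c,C,d)$.

Concatenation gives a curve from $x$ to $x_k$ that satisfies \eqref{john}, with a constant and a length bound independent of $x$. The point $x_k$ lies in the compact set $\{h_\Omega\ge cr_*/2\}$. Since $\Omega$ is connected, the points of this set can be joined to a fixed point by curves of uniformly bounded length and uniformly positive clearance. Appending such a curve proves the theorem.
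\end{proof}

\section{Case Study}\label{sec:case}
We compare Theorem~\ref{thm:main} analytically with sliding bars in the setting of~\cite{zhai26}. The normalization of $\vol\Omega$ is dropped in this section. Let $\Omega$ be a smooth planar annulus whose inner boundary is convex and has length $L_{\rm in}$. Let $w$ be the distance between the two boundary curves. The bars run along the outward normals of the inner boundary.

\begin{proposition}\label{prop:lower}
Let $f(x,q)=\|x-q\|^2$. For every $N$ and all positions of the bars and the agents, $J\ge\underline\rho L_{\rm in}w^3/12$.
\end{proposition}
\begin{proof}
Let $\zeta(l)$ parametrize the inner boundary by arc length, with outward unit normal $\nu(l)$. By convexity, the map $(l,r)\mapsto\zeta(l)+r\nu(l)$, $0<r<w$, is injective into $\Omega$ and has Jacobian at least $1$. For almost every $l$, the whole normal segment belongs to one agent. For any position $x$ of that agent, $\int_0^w\|x-\zeta(l)-r\nu(l)\|^2dr\ge w^3/12$. Now integrate over $l$.
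\end{proof}

In the example of~\cite{zhai26}, the inner boundary is an ellipse with semi-axes $0.7$ and $0.4$, the outer radius is at least $0.9$, and $\rho\ge e^{-1}$. Thus $w\ge0.2$ and $L_{\rm in}\ge1.1\pi$, so bars give $J>8\times10^{-4}$ for every $N$. In the same region Theorem~\ref{thm:main} gives $J=O(1/N)$.

Curved bars have the same defect. Suppose that the subregions are $\Phi(I_i\times(0,1))$ for a $K$-bi-Lipschitz map $\Phi$ of $\mathbb{T}\times[0,1]$ onto $\bar\Omega$. This covers radial and normal bars that cross each smooth boundary curve once and transversally, and conformal images of radial bars in smooth annuli. For any $x$ and $s$, the set of $r$ with $\|x-\Phi(s,r)\|<1/(4K)$ has diameter at most $1/2$. Hence every power-type cost is bounded below independently of $N$, even for the best positions of the bars.

If bars are nevertheless preferred, Lemma~\ref{lem:select} removes the nondegeneracy assumptions for them too.

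\begin{proposition}\label{prop:bars}
Let the subregions be given by $\Phi$ as above, let the cuts obey \eqref{part}, and let $p_i(0)\in\Omega_i(0)$. There are bounded distributed inputs under which $p_i(t)\in\Omega_i(t)$ for all $t$, and $p_i(t)$ converges to a global minimizer of the limit local cost over $\overline{\Omega_i^*}$.
\end{proposition}
\begin{proof}
The cumulative workload $M$ is bi-Lipschitz, so Lemma~\ref{lem:part} holds with another $\lambda>0$. Put $\Phi_t(y)=\Phi(s_i(t)+y^{(1)}\ell_i(t),y^{(2)})$ for $y\in[0,1]^2$. Let $\Gamma$ be a continuous map of $[0,1]$ onto $[0,1]^2$. At time $t=n$, choose $\theta_n$ as in Lemma~\ref{lem:select}, with $F_n=J_{I_i(n)}\circ\Phi_n\circ\Gamma$ and $\eta_n=1/(n+1)$. Set
$$
y_n=(1-\eta_n)\Gamma(\theta_n)+\eta_n(\tfrac12,\tfrac12),\quad y_{-1}=\Phi_0^{-1}(p_i(0)).
$$
Let $y(t)$ move linearly from $y_{n-1}$ to $y_n$ on $[n,n+1]$. It stays in $(0,1)^2$, so $p_i(t)=\Phi_t(y(t))$ is a Lipschitz trajectory in $\Omega_i(t)$, and we take $u_i=\dot p_i$. The functions $F_n$ converge uniformly at an exponential rate. By Lemma~\ref{lem:select}, $y(t)\to\Gamma(\theta^*)$, and the limit position is a global minimizer because $\Gamma$ is onto.
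\end{proof}

\section{Conclusion}\label{sec:con}
When its cuts slide on a suitable space-filling loop, the ring partition law gives connected equal-workload subregions, collision-free convergence to the optimum of each subregion, and a total cost of optimal order. This holds in every John domain, and the diameter and clearance guarantees hold in no other region. The method requires a sweep that is computed from the map beforehand and shared by the agents. It solves \eqref{opt} up to a constant factor and not exactly. The constant obtained here is large, so bars may well be cheaper for small teams. Reducing this constant and building the sweep during exploration are left open.

\end{document}
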